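# A Counterexample and a Short Corrected Proof for the Set Covering Machine Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Marchand and Shawe-Taylor (2002) bounds the error of the set covering machine by counting compression sets within each class. It cannot be proved at full strength because it is false; Hussain et al. (2007) already reported it to be incorrect. We give a Euclidean example in which, with probability above 0.999, the bound is below 0.12 and the true error is above 0.49. We then give a short proof of a corrected theorem that keeps the original counting and confidence terms and changes only the denominator. The published inequality is recovered exactly for sufficiently sparse machines. The factor lost in general is necessary, up to a logarithm.

**Keywords:** Set Covering Machines, Sample Compression, Generalization Bounds, Imbalanced Data.

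## 1. Introduction

Sample compression bounds rest on two observations (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). A classifier built from the examples at fixed positions can be tested on the other examples, and there are few ways to choose a small set of positions. Marchand and Shawe-Taylor (2002) sought to sharpen the second observation for their set covering machine (SCM). Their Theorem 5, which we call the *published bound*, counts positions within each class instead of within the whole sample.

Hussain et al. (2007), in the work closest to ours, showed that this bound is incorrect. They proposed a different bound that depends on the observed class proportions and holds for any sample-compression algorithm. As we recall their method, it bounds the two class errors and the class probability separately and then combines them. We have not had access to their full text, so we claim no priority for the refutation and make no numerical comparison with their bound.

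In Section 3 we check that the statement itself fails, for the very algorithm it concerns. No proof of it, simple or otherwise, can therefore exist. What we can offer is a simple proof of a true statement that stays close to it.

We do this in Section 4. The published bound divides by $m(1-\bar\tau)$, where $\bar\tau$ is the fraction of the $m$ training examples that are either in the compression set or misclassified. We show that it suffices to compute this fraction within each class and use the larger of the two. The proof consists of the Littlestone–Warmuth union bound and one application of Jensen's inequality. It needs no estimate of the class probability, no binomial tail inversion, and no further division of the confidence parameter.

## 2. The Set Covering Machine and Its Compression Set

The training set $S$ consists of $m$ independent, identically distributed examples with inputs in a metric space. We identify examples by their positions in $S$ and make the usual measurability assumptions. The classes are called $\mathcal P$ and $\mathcal N$, where $\mathcal P$ is the positive class for a conjunction and the negative class for a disjunction. We write $q$ for the probability of class $\mathcal N$ and $\mathrm{er}(f)$ for the error probability of a classifier $f$.

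A *ball* has a training example as its *center* and a training $\mathcal P$-example as its *border*. Its radius is the distance between them. A ball with a $\mathcal P$-center is closed and *rejects* the points outside it. A ball with an $\mathcal N$-center is open and rejects the points inside it. (The original paper expresses "closed" and "open" by an arbitrarily small change of radius.) An SCM is a set of balls, and it predicts $\mathcal N$ exactly when some ball rejects the input.

The algorithm **BuildSCM** adds balls greedily. A ball gains one point for each newly rejected $\mathcal N$-example and loses $p$ points for each newly rejected $\mathcal P$-example. The algorithm stops when all $\mathcal N$-examples are rejected or $s$ balls have been chosen. For $p=\infty$, only balls that reject no $\mathcal P$-example are eligible. As in the published theorem, the output is required to classify its own centers and borders correctly.

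**Definition 1** *A learning algorithm $A$ is a* compression algorithm *if it selects three disjoint sets from each $S$, called $\mathcal P$-centers, $\mathcal N$-centers and borders, with the following properties. The first and third consist of $\mathcal P$-examples and the second of $\mathcal N$-examples. The classifier $A(S)$ is correct on all three sets, and is obtained from their inputs by a fixed map $\Phi$.*

The next lemma is due to Marchand and Shawe-Taylor (2002). We prove it to keep the argument self-contained.

**Lemma 2** *BuildSCM is a compression algorithm.*

**Proof** Select the centers of each class, and the borders that are not centers. Let $Z$ be the set of selected $\mathcal P$-examples. Every ball has its border in $Z$ and rejects no point of $Z$. Hence a ball with $\mathcal P$-center $x$ has radius $\max_{z\in Z}d(x,z)$, and a ball with $\mathcal N$-center $x$ has radius $\min_{z\in Z}d(x,z)$. These formulas define $\Phi$. ■

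Let $m_p,m_n$ be the class sizes in $S$. Let $c_p,c_n,b_p$ be the sizes of the three selected sets, and let $k_p,k_n$ be the numbers of training errors in the two classes. Put $\mathbf a=(c_p,c_n,b_p,k_p,k_n)$ and

$$t_p=c_p+b_p+k_p,\qquad t_n=c_n+k_n,\qquad r_p=m_p-t_p,\qquad r_n=m_n-t_n.$$

Write $t=t_p+t_n$ and $r=r_p+r_n=m-t$. Given the labels, the number of ways to place the five sets is

$$B=\binom{m_p}{c_p}\binom{m_p-c_p}{b_p}\binom{m_n}{c_n}\binom{m_p-c_p-b_p}{k_p}\binom{m_n-c_n}{k_n}.$$

For $0<\delta<1$, define

$$\delta_{\mathbf a}=\delta\prod_{i=1}^5\frac{6}{\pi^2(a_i+1)^2},\qquad K=\ln\frac{B}{\delta_{\mathbf a}}.$$

The numbers $\delta_{\mathbf a}$ sum to $\delta$ over all vectors of five nonnegative integers. The published bound asserts that, with probability at least $1-\delta$, BuildSCM satisfies

$$\mathrm{er}(A(S))\le U,\qquad\text{where } U=1-e^{-K/r}.\tag{1}$$

## 3. The Published Bound Versus the True Error

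What does (1) charge for memorizing an entire class? Almost nothing, since $\binom{m_n}{m_n}=1$. To refute it, we only need a distribution that forces BuildSCM to memorize.

Let $n=m^3$, and let $e_0,\dots,e_n$ be the standard basis of Euclidean space $\mathbb R^{n+1}$. With probability $q$, an example has class $\mathcal N$ and its input is uniform on $\{e_1,\dots,e_n\}$. Otherwise it has class $\mathcal P$ and input $ze_0$, with $z$ uniform on $[-1,-\frac34]\cup[\frac34,1]$.

**Theorem 3** *Let $m\ge12$ and $0<q\le\frac12$, and let $A$ be BuildSCM with $p=s=\infty$. For the distribution above, with probability at least $1-\frac1{2m}-3e^{-m/18}-e^{-qm}$,*

$$\mathrm{er}(A(S))\ge q(1-m^{-2})\qquad\text{and}\qquad U\le\frac4m\ln\frac{49m^3}{\delta}.$$

**Proof** We assume four properties of the sample.

- It contains an $\mathcal N$-example. This fails with probability at most $e^{-qm}$.
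- Its $\mathcal N$-inputs are distinct. This fails with probability at most $\binom m2/n\le 1/(2m)$.
- Both intervals contain a sampled value of $z$. This fails with probability at most $2(3/4)^m\le2e^{-m/18}$.
- It has $m_p>m/3$. By Hoeffding's inequality, this fails with probability at most $e^{-2m(1/6)^2}=e^{-m/18}$.

Almost surely, the sampled values of $|z|$ are also distinct.

An eligible ball with a $\mathcal P$-center contains points from both intervals, so its radius is at least $3/2$. For every $i\ge1$, the distance from its center $ze_0$ to $e_i$ is $\sqrt{1+z^2}\le\sqrt2<3/2$. Such a ball rejects no $\mathcal N$-example.

A ball centered at $e_i$ is eligible exactly when its border is the $\mathcal P$-example with the smallest $|z|$. It is open and has radius at most $\sqrt2$, so it rejects $e_i$ and no other $e_j$ with $j\ge1$.

The algorithm therefore returns one ball for each distinct $\mathcal N$-input, all with the same border, and makes no training errors. It misclassifies every unseen $\mathcal N$-input, so its error is $q(1-m_n/n)\ge q(1-m^{-2})$.

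On the other hand, $\mathbf a=(0,m_n,1,0,0)$. This gives $B=m_p$, $r=m_p-1\ge m/4$, and

$$1/\delta_{\mathbf a}=4(\pi^2/6)^5(m_n+1)^2/\delta\le49m^2/\delta.$$

The claim follows from $U\le K/r$. ■

For $m=1000$, $q=1/2$ and $\delta=0.05$, we get $\mathrm{er}(A(S))>0.49$ and $U<0.12$ with probability above $0.999$. Taking $q=m^{-1/2}$ and $m\to\infty$ shows that no constant multiple of $U$ is a valid bound, even when $t/m\to0$. Only $\mathcal N$-centers are used, so Corollary 6 of the original paper fails as well.

The faulty step in the original proof is its Equation (3). The probability computed there is conditional on $m_p$, yet it is multiplied by the binomial probability of the class counts.

## 4. Performance Assessment

The example suggests that compression should be measured within each class. With $0/0=0$, define

$$\tau=\max\left\{\frac{t_p}{m_p},\frac{t_n}{m_n}\right\},\qquad D=(1-\tau)m.$$

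Then $D\le r$, with equality when the two fractions agree.

**Theorem 4** *Let $A$ be any compression algorithm, such as BuildSCM. For every distribution, with probability at least $1-\delta$,*

$$\mathrm{er}(A(S))\le1-\exp\left\{-\frac1D\left(\ln B+\ln\frac1{\delta_{\mathbf a}}\right)\right\},$$

*where the right side is read as $1$ if $D=0$.*

**Proof** Fix a vector $\mathbf a$ and a number $\eta>0$. Let $F$ be the event that the algorithm produces $\mathbf a$, that $D>0$, and that $B\,(1-\mathrm{er}(A(S)))^D<\eta$. We show that

$$\Pr(F)\le\eta.\tag{2}$$

The theorem follows by taking $\eta=\delta_{\mathbf a}$ and summing over $\mathbf a$.

With $\mathbf a$ fixed, $B,D,r_p,r_n$ depend only on the labels. The event $F$ can occur only on the set $G$ of label sequences for which $r_p,r_n\ge0$ and $D>0$.

*The union bound.* Let $g$ be the classifier that $\Phi$ builds from fresh independent inputs: $c_p+b_p$ drawn from class $\mathcal P$ and $c_n$ from class $\mathcal N$. Let $u$ and $v$ be its accuracies on $\mathcal P$ and $\mathcal N$, and let $w=(1-q)u+qv=1-\mathrm{er}(g)$. (If a class has probability zero, we may assume its entries in $\mathbf a$ vanish, and we define its accuracy to be $w$. We also take $0^0=1$.)

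Condition on a label sequence in $G$. For each of the $B$ placements of the five sets, the reconstructed classifier has the law of $g$ and is independent of the $r$ remaining inputs. Given this classifier, those inputs are all classified correctly with probability $u^{r_p}v^{r_n}$. Hence

$$\Pr(F\mid\text{labels})\le B\,\mathbb E_g\!\left[u^{r_p}v^{r_n}\mathbf 1\{Bw^D<\eta\}\right]\le\eta\,\mathbb E_g\!\left[u^{r_p}v^{r_n}w^{-D}\right].\tag{3}$$

Classifiers with $w=0$ contribute nothing and are omitted from the expectations. Since $g$ is independent of the labels, it remains to show, for each fixed $g$ with $w>0$, that

$$\mathbb E_{\text{labels}}\!\left[\mathbf 1_G\,u^{r_p}v^{r_n}w^{-D}\right]\le1.\tag{4}$$

*The average over labels.* Statement (4) is symmetric in the two classes, so assume $v\le w\le u$. Put

$$L=(u/w)^{m_p}(v/w)^{m_n}.$$

This is a product of $m$ independent factors of mean one, so $\mathbb EL=1$. On $G$, let $\lambda=1-t_n/m_n$. Then $r_n=\lambda m_n$, $r_p\ge(1-\tau)m_p$ and $1-\tau\le\lambda$. Together with $w\le u\le1$, these give

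$$u^{r_p}v^{r_n}w^{-D}\le(u/w)^{(1-\tau)m_p}(v/w)^{\lambda m_n}\le L^\lambda.$$

As functions of $m_n$, $L$ is nonincreasing and $\lambda$ is nondecreasing. Let $\lambda_0\in[0,1]$ be the largest value of $\lambda$ on $G\cap\{L\ge1\}$, or $0$ if that set is empty. On $G$ we then have $\lambda\le\lambda_0$ where $L\ge1$, and $\lambda\ge\lambda_0$ where $L<1$. In both cases $L^\lambda\le L^{\lambda_0}$. By Jensen's inequality, the left side of (4) is at most $\mathbb E[L^{\lambda_0}]\le(\mathbb EL)^{\lambda_0}=1$. ■

The first step is the argument of Littlestone and Warmuth (1986), with the counting and weights of Marchand and Shawe-Taylor (2002). The identity $\mathbb EL=1$ is the binomial identity of the original proof, now used after the conditioning has been removed. The choice of $\lambda_0$ is the standard single-crossing argument for oppositely monotone functions.

The correction is small when both classes are well compressed. Since $1-x^c\le c(1-x)$ for $c\ge1$ and $x\in[0,1]$, and since $1\le r/D\le1/(1-\tau)$ for $\tau<1$, the inequality of Theorem 4 implies

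$$\mathrm{er}(A(S))\le\frac{U}{1-\tau}.\tag{5}$$

The benefit of counting within classes also survives. If $m_n=\sqrt m$, $t_n=m_n/2$ and $t_p=1$, then $B\le m3^{m_n}$ and the bound is $O(m^{-1/2})$ for fixed $\delta$. Counting within the whole sample costs $\frac1m\ln\binom mt$, which has order $m^{-1/2}\ln m$.

For sparse machines no correction is needed, because more than half of the confidence weight is spent on vectors $\mathbf a$ that cannot occur.

**Corollary 5** *For BuildSCM, with probability at least $1-\delta$, the published inequality (1) holds whenever $A(S)$ has at least one ball and $\tau K\le\ln2$.*

**Proof** A machine with a ball has either $c_p\ge1$, or $c_p=0$ and $c_n,b_p\ge1$. Put $x=1-6/\pi^2<0.4$. The weights $\delta_{\mathbf a}$ of these vectors sum to $\delta\,(x+(1-x)x^2)$. The polynomial is increasing on $[0,1]$ and equals $0.496$ at $0.4$, so the sum is below $\delta/2$.

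We may therefore apply (2) to these vectors with $\eta=2\delta_{\mathbf a}$, at a total failure probability below $\delta$. Since $K>\ln12$, the condition $\tau K\le\ln2$ forces $D>0$. Outside the failure event it gives

$$-\ln\bigl(1-\mathrm{er}(A(S))\bigr)\le\frac{K-\ln2}{(1-\tau)m}\le\frac Km\le\frac Kr.\qquad■$$

The condition can be checked on the training set. Since $B\le m^t$ and $(j+1)^2\le4^j$ for integers $j\ge0$, it holds whenever

$$t\,\bigl(t\ln(4m)+\ln(13/\delta)\bigr)\le(\ln2)\min\{m_p,m_n\}.$$

Without any sparsity condition, $U$ still bounds an average of the two class errors $\mathrm{er}_{\mathcal P}$ and $\mathrm{er}_{\mathcal N}$. The weights are the class proportions among the $r$ remaining examples.

**Theorem 6** *Let $A$ be a compression algorithm and let $0<q<1$. With probability at least $1-\delta$, either $r=0$ or*

$$\frac{r_p}{r}\,\mathrm{er}_{\mathcal P}(A(S))+\frac{r_n}{r}\,\mathrm{er}_{\mathcal N}(A(S))\le U.$$

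**Proof** Let $W=(1-\mathrm{er}_{\mathcal P}(A(S)))^{r_p}(1-\mathrm{er}_{\mathcal N}(A(S)))^{r_n}$. Given the labels, the union bound used in (3) shows that the probability of producing $\mathbf a$ with $BW<\delta_{\mathbf a}$ is at most

$$B\,\mathbb E_g\!\left[u^{r_p}v^{r_n}\mathbf 1\{Bu^{r_p}v^{r_n}<\delta_{\mathbf a}\}\right]\le\delta_{\mathbf a}.$$

Hence $W\ge e^{-K}$ with probability at least $1-\delta$. By the weighted arithmetic–geometric mean inequality, the average in the statement is at most $1-W^{1/r}\le U$. ■

In Theorem 3 we had $r_n=0$, so $U$ said nothing about class $\mathcal N$. A variant of that example shows that the failure does not require $\tau=1$, and that the factor in (5) has nearly the right growth. Let $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$.

**Theorem 7** *Fix $\theta,\delta\in(0,1)$, and let $A$ be BuildSCM with $p=s=\infty$. There are distributions, one for each $m$, such that in probability as $m\to\infty$,*

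$$\tau\to\theta,\qquad\mathrm{er}(A(S))\to\frac\theta2,\qquad U\to1-e^{-H(\theta)/(2-\theta)}.$$

**Proof** Use the distribution of Section 3 with $q=1/2$, except that an $\mathcal N$-input is $e_1$ with probability $1-\theta$ and is otherwise uniform on $\{e_2,\dots,e_n\}$. With probability tending to one, $e_1$ and both intervals are sampled, and no other $\mathcal N$-input is repeated. As in the proof of Theorem 3, the machine then has one ball for each distinct $\mathcal N$-input, and $\mathbf a=(0,c_n,1,0,0)$.

The law of large numbers gives $m_n/m\to1/2$ and $c_n/m\to\theta/2$. Thus $\tau\to\theta$ and $r/m\to1-\theta/2$. The error is the probability of an unseen $\mathcal N$-input, which tends to $\theta/2$. Finally, $B=m_p\binom{m_n}{c_n}$ and $\ln(1/\delta_{\mathbf a})=O(\ln m)$, so Stirling's formula gives $K/m\to H(\theta)/2$. ■

At $\theta=0.9$, the error tends to $0.45$ while $U$ tends to less than $0.26$. In general $H(\theta)\le(1-\theta)\ln\frac e{1-\theta}$, so for $\theta\ge1/2$ the limit of $\mathrm{er}(A(S))/U$ is at least

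$$\frac{\theta(2-\theta)}{2H(\theta)}\ge\frac{3}{8(1-\theta)\ln\frac e{1-\theta}}.$$

The factor $1/(1-\tau)$ in (5) can therefore be improved by at most a logarithmic factor as $\tau\to1$.

## 5. Conclusion and Outlook

The published bound is false because memorizing a whole class costs almost nothing when compression sets are counted within classes. Replacing its denominator $m-t$ by $(1-\tau)m$ makes it true for every compression algorithm, with a short proof and all other terms unchanged.

We have recovered the original inequality for BuildSCM when $\tau K\le\ln2$, and shown that it can fail when $\tau$ is near $0.9$. We do not know whether it holds for BuildSCM whenever $\tau$ is below some absolute constant.
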